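# From interspike intervals to global coherence: Motifs at every order in stable integrate-and-fire networks with weak synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which features of a wiring diagram set the higher order correlations of a spiking network? For linear networks the answer is known in terms of motif cumulants, but the linear theory fails for spiking neurons beyond second order. We prove a replacement for noisy integrate-and-fire neurons, and for any geometrically ergodic, refractory cell driven by synaptic current and white noise. We assume that the network starts in a uniformly linearly stable asynchronous state, that each synapse has strength $O(\varepsilon)$, and that the total weight entering and leaving each cell is bounded. The network size $N$ and the observation window $T$ may be any fixed power of $1/\varepsilon$.

We obtain three results. First, population spike count cumulants of every order follow, with error $O(\varepsilon+1/T)$ per cell and unit time, from one pair of equations per cell. For integrate-and-fire neurons the only cellular data needed is the interspike interval distribution under constant current. Second, in dense networks of identical cells that satisfy the usual spectral radius condition, coherence of order $k$ is governed by the oriented trees with at most $k$ leaves and sinks. This expansion can be resummed, as a formal series, in motif cumulants. Third, the diverging motifs of the linear theory are already insufficient at third order.

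## I. Introduction

Neurons act in groups. The effect of a population on its targets depends on how often two, three or many of its cells fire together. Anatomical experiments, meanwhile, typically report the frequencies of small connection patterns, or motifs. A theory linking the two should say which motifs matter for each order of correlation, and what must be known about single cells.

For linear interactions there is such a theory. Pairwise correlations are sums over pairs of paths with a common origin [2], and these sums can be reorganized using motif cumulants [3]. Hu, Trousdale, Josić and Shea-Brown [1] extended this to all orders: in a linear network, coherence of order $k$ depends only on motifs with $k$ branches leaving one node. At second order they also applied their results to integrate-and-fire networks, through the linear response approximation of [4,5]. At higher orders they found that this approximation fails for spiking models, and they listed its repair as their first open problem.

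Later work treated cells that fire with a prescribed intensity. The cumulants of linear Hawkes processes are known exactly, as sums over rooted trees [6]. Field theoretic expansions exist for nonlinear Hawkes processes [7,8] and for integrate-and-fire neurons with a soft threshold [9]. Diagrammatic methods have also been developed for pulse-coupled networks [10] and for spiking networks with strong random coupling [11]. Rigorous work includes mean field limits for integrate-and-fire networks [12] and cumulant estimates for exchangeable particle systems [13].

The model with a hard threshold is more difficult, because its spikes have no conditional intensity to expand. Three questions remain for it. Is the linear response formula for pairs correct, with a controlled error, on a general graph and over long windows? What replaces it at higher order? Which motifs enter the answer?

We answer these questions for networks whose synapses are individually weak, while the total coupling is of order one and is limited only by linear stability. Theorem III.1 gives population cumulants of all orders in terms of a single isolated cell. Theorem IV.1 and Proposition IV.2 express the answer in motifs for dense networks. Section V identifies the terms that linear response misses.

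The proof adapts three known ideas. We view the network as a Gibbs measure on paths [14], prove concentration of its local fields by Chatterjee's method [16], and close a hierarchy of cumulants by a bootstrap of the kind used in random matrix theory [17]. The main work is to do this on an arbitrary graph, over long times, using only linear stability.

## II. Spiking dynamics on networks

### A. Model of spiking dynamics

A *cell* has a state $X(t)$ in a Polish space, emits a spike train $y$, and is driven by a continuous scalar signal $\zeta$. Its state and spikes on $(t,t']$ are measurable functions of $X(t)$ and the increments of $\zeta$ on $[t,t']$, by a rule invariant under time shifts. The cell is *isolated* when $\zeta$ is a standard Brownian motion. We write $\pi_i$ and $r_i$ for the stationary law and firing rate of isolated cell $i$, and set $\tilde y_i=y_i-r_i\,dt$.

The main example is the integrate-and-fire neuron,
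$$dV_i=(\psi(V_i)+I_i)\,dt+d\zeta_i . \tag{1}$$
When $V_i$ reaches $V_{\rm th}$ the cell spikes, and $V_i$ is held at $V_{\rm re}<V_{\rm th}$ for a time $\tau>0$. On $(-\infty,V_{\rm th}]$ we take $\psi$ Lipschitz, with $\psi(v)\ge -cv-C$ for some $c>0$. This covers the leaky model and the exponential model with a finite cutoff.

The synaptic kernel $h$ is a $C^2$ function on $\mathbb R$, supported in $[0,1]$, with integral one. For a measure $\rho$ put $(H\rho)(t)=\int_0^th(t-t')\rho(dt')$. The network is defined by
$$d\zeta_i=U_i\,dt+dB_i,\qquad U_i=\sum_jW_{ij}s_j,\qquad s_j=H\tilde y_j. \tag{2}$$
The Brownian motions $B_i$ and initial states $X_i(0)\sim\pi_i$ are all independent, and $\zeta_i(0)=0$.

Subtracting the rates in Eq. (2) is only a change of variables. In a network with external biases $b_i$, an asynchronous state is a solution of $I_i=b_i+\sum_jW_{ij}r_j(I_j)$. Eqs. (1) and (2) describe that network started in this state.

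### B. Linear response and stability

The linear response of isolated cell $i$ to one presynaptic spike is
$$K_i(t)\,dt=\operatorname{Cov}\Big(y_i(dt),\int h\,d\zeta_i\Big).$$
It vanishes for $t<0$. Under (H1) below it is bounded and has an exponential moment (Appendix B). Put $K=\operatorname{diag}(K_i)$, $A=\int K\,dt$, and $R=\sum_{n\ge1}(KW)^{*n}$.

We fix positive constants $\tau,M,\gamma,\nu$, let $0<\varepsilon\le1$, and assume the following.

- **(H1) Cells.** Spikes of one cell are at least $\tau$ apart. For each isolated cell there is a function $\ell\ge1$ with $\pi(\ell)\le M$ such that $|\mathbf E_xF(X(n))-\pi(F)|\le Me^{-\gamma n}\ell(x)$ for all integers $n\ge1$ and all $|F|\le\ell$.
- **(H2) Weights.** $W_{ii}=0$, $|W_{ij}|\le M\varepsilon$, and the absolute row and column sums of $W$ are at most $M$.
- **(H3) Linear stability.** The row and column sums of the matrix $\int_0^\infty e^{\gamma t}|R_{ij}(t)|\,dt$ are at most $M$.
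- **(H4) Size and duration.** $N\le M\varepsilon^{-\nu}$ and $1\le T\le M\varepsilon^{-\nu}$.

Integrate-and-fire neurons with bounded $I_i$ satisfy (H1) (Appendix A). Cells may differ from one another, and weights may have either sign. One should think of $1/\varepsilon$ as the degree, so sparse graphs of degree $N^\delta$ are allowed for any $\delta>0$.

For dense networks, (H3) follows from a uniform version of the condition used in [1]. Let $\Psi$ denote the spectral radius and $\tilde K$ the Fourier transform of $K$.

**Lemma II.1.** *Assume (H1), $|W_{ij}|\le M/N$, and $\sup_\omega\Psi(\tilde K(\omega)W)\le\eta<1$. Then (H3) holds, with constants independent of $N$ and $W$.*

The proof is in Appendix G.

## III. Single cell cumulants and network-wide coherence

Give cell $i$ a deterministic input $u\in C^1[0,T]$, so that $d\zeta=u\,dt+dB$, and define
$$\mathcal G_i(u,\varphi)=\log\mathbf E_u\exp\int_0^T\varphi\,d\tilde y_i .$$
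For small constants $u,\varphi$, the limit $G_i(u,\varphi)=\lim_{T\to\infty}\mathcal G_i/T$ exists and is analytic (Appendix B). Its derivatives in $\varphi$ are the count cumulants of one cell per unit time, and its derivatives in $u$ describe their dependence on the mean input.

For an integrate-and-fire neuron, $G_i$ is determined by the interspike interval (ISI) distribution at constant current $I_i+u$. For small $u$ and small $\varphi>0$,
$$\mathbf E_u\exp\big[-(G_i(u,\varphi)+r_i\varphi)\,\mathrm{ISI}\big]=e^{-\varphi}. \tag{3}$$

We now couple these single cell quantities. Given bounded weights $\theta_i(t)$, consider
$$u_i=\sum_jW_{ij}\,H\nabla_\varphi\mathcal G_j(u_j,\varphi_j),\qquad \varphi_i=\theta_i+\sum_jW_{ji}\,H^\dagger\nabla_u\mathcal G_j(u_j,\varphi_j). \tag{4}$$
Here $H^\dagger$ is the adjoint of $H$: at time $t$ it evaluates a linear functional on $h(\cdot-t)$. Write $\rho_i(\theta)$ for the measure $\nabla_\varphi\mathcal G_i(u_i,\varphi_i)$ at the solution.

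For constant weights $\theta\in\mathbb R^N$, the static version consists of $2N$ scalar equations,
$$u_i=\sum_jW_{ij}\,\partial_\varphi G_j(u_j,\varphi_j),\qquad \varphi_i=\theta_i+\sum_jW_{ji}\,\partial_uG_j(u_j,\varphi_j). \tag{5}$$
At their solution we set
$$\Lambda(\theta)=\sum_i\big[G_i(u_i,\varphi_i)-u_i\,\partial_uG_i(u_i,\varphi_i)\big]. \tag{6}$$
Differentiating and using Eq. (5) gives $\partial\Lambda/\partial\theta_i=\partial_\varphi G_i(u_i,\varphi_i)$.

Let $n_i=\tilde y_i((0,T])$ be the count of cell $i$ in excess of $r_iT$, and let $Y(\theta)=\sum_j\int_0^T\theta_j\,d\tilde y_j$.

**Theorem III.1.** *Assume (H1)–(H4). Near $\theta=0$, Eqs. (4) and (5) have unique analytic solutions that vanish at $\theta=0$. For every $k\ge1$ there is a constant $C$, depending only on $k,h,\tau,M,\gamma,\nu$, such that the following hold for every cell $i$.*

*(a) Let $\theta^1,\dots,\theta^{k-1}$ be time dependent weights bounded by one. Let $\chi$ be bounded by one and supported in an interval of length one. Then*
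$$\Big|\operatorname{cum}\Big(\int_0^T\!\chi\,d\tilde y_i,\,Y(\theta^1),\dots,Y(\theta^{k-1})\Big)-\int_0^T\!\chi\;D^{k-1}\rho_i(0)[\theta^1,\dots,\theta^{k-1}]\Big|\le C\varepsilon .$$

*(b) For $\theta^1,\dots,\theta^{k-1}\in[-1,1]^N$, and $e_i$ the $i$th coordinate vector,*
$$\Big|\frac1T\operatorname{cum}\big(n_i,\,\theta^1\!\cdot n,\dots,\theta^{k-1}\!\cdot n\big)-D^k\Lambda(0)[e_i,\theta^1,\dots,\theta^{k-1}]\Big|\le C\Big(\varepsilon+\frac1T\Big).$$

The proof occupies Appendices B–F.

Each cumulant in the theorem sums up to $N^{k-1}$ cross-cumulants, and the bound applies to the whole sum. Indicator weights give the coherence within and between arbitrary subpopulations.

For $k=2$, part (a) gives the linear response covariance $(I+R)C^0(I+R)^\dagger$ of [4,5], where $C^0$ is the covariance of the isolated cells. Part (b) gives its zero frequency form,
$$D^2\Lambda(0)=(I-AW)^{-1}\operatorname{diag}\big(\partial_\varphi^2G_i(0,0)\big)(I-W^TA)^{-1}.$$
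The error matrix has absolute row sums $O(\varepsilon+1/T)$.

## IV. Tree motifs and their cumulants

### A. Which motifs contribute

As in [1], we now take $W=wW^0$ for an adjacency matrix $W^0$ without self-connections, and identical cells with $G_i=G$. For integrate-and-fire neurons this means that the biases give all cells the same mean current. Put $g=Nw$. The mean coherence of order $k$ is
$$\langle S_{y[k]}\rangle=\frac1{TN^k}\sum_{i_1,\dots,i_k}\operatorname{cum}(n_{i_1},\dots,n_{i_k}).$$

Let $\mathcal T$ be a tree whose $|\mathcal T|$ edges have arbitrary directions. Its *motif moment* $\mu(\mathcal T)$ is the probability that a uniformly random map from its vertices to the cells sends every edge to a connection. A *terminal* is a vertex that is a leaf or has no outgoing edge. For a vertex $v$, write
$$G_v(\theta)=\partial_u^{\mathrm{in}(v)}\partial_\varphi^{\mathrm{out}(v)}G(0,\theta).$$

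**Theorem IV.1.** *Consider identical cells satisfying (H1), with $|g|\le M$, $1\le T\le N^\nu$, and $\sup_\omega\Psi(\tilde K(\omega)W)\le\eta<\eta'<1$. Then for every $k\ge2$ and $k_{\max}\ge0$,*
$$N^{k-1}\langle S_{y[k]}\rangle=\sum_{\mathcal T}\frac{g^{|\mathcal T|}\mu(\mathcal T)}{|\operatorname{Aut}\mathcal T|}\,\frac{d^k}{d\theta^k}\prod_{v}G_v(\theta)\Big|_{\theta=0}+O\Big(\eta'^{\,k_{\max}}+\frac1N+\frac1T\Big). \tag{7}$$
*The sum is over isomorphism classes of oriented trees, including the single vertex, with at most $k_{\max}$ edges and at most $k$ terminals. The implied constant does not depend on $N$, $T$, $W^0$ or $k_{\max}$.*

The proof is in Appendix G. A tree with at most two terminals is a path with no interior sink, which is exactly an $(n,m)$ motif of [1]. This explains why spiking and linear networks involve the same motifs at second order. With three terminals, converging edges become possible.

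### B. Resumming with motif cumulants

For trees with at least one edge, define *motif cumulants* recursively by
$$\mu(\mathcal T)=\sum_{\{\mathcal T_1,\dots,\mathcal T_m\}}\kappa(\mathcal T_1)\cdots\kappa(\mathcal T_m), \tag{8}$$
where the sum is over partitions of the edges into connected subtrees. On chains and multi-branch motifs this is the definition in [1].

Introduce variables $x_{ab},z_{ab}$ for $a,b\ge0$ with $a+b\ge1$, and set
$$\mathcal A(x)=\exp\Big(\sum_{a,b}x_{ab}\,\partial_u^a\partial_\varphi^b\Big)G(0,\theta),\qquad \mathcal B(z)=\sum_{|\mathcal T|\ge1}\frac{g^{|\mathcal T|}\kappa(\mathcal T)}{|\operatorname{Aut}\mathcal T|}\prod_vz_{\mathrm{in}(v),\mathrm{out}(v)} .$$
The first series depends only on the cell, and the second only on the connectivity.

**Proposition IV.2.** *As formal power series in $g$,*
$$\Lambda(\theta\mathbf 1)/N=\mathcal A(x)+\mathcal B(z)-x\cdot z,\qquad\text{where}\quad z=\nabla\mathcal A(x),\quad x=\nabla\mathcal B(z). \tag{9}$$

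The proof is in Appendix G. Keeping only cumulants with at most $k_{\max}$ edges leaves a finite system whose size does not depend on $N$. If we keep only the connection probability $p$, it reduces to Eq. (5) for one homogeneous population with total weight $gp$.

## V. Third order correlations

Let $c_k=\partial_\varphi^kG(0,0)$, and let primes denote derivatives with respect to the mean input, so that the gain is $A=r'$. For the weights $\theta\mathbf 1$, the solution of Eq. (5) to first order in $\theta$ is $\varphi=\theta\mathbf v$ and $u=\theta\mathbf x$, where
$$\mathbf v=(I-AW^T)^{-1}\mathbf 1,\qquad \mathbf x=c_2(I-AW)^{-1}W\mathbf v .$$

The function $\Lambda$ is a critical value whose only terms of degree above two come from $\sum_iG(u_i,\varphi_i)$ (Appendix G). Its cubic part is therefore the cubic part of that sum, evaluated on the first order solution. Since $G(u,0)=0$, the assumptions of Theorem IV.1 give
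$$N^2\langle S_{y[3]}\rangle=\frac1N\sum_i\big(c_3v_i^3+3c_2'\,v_i^2x_i+3r''\,v_ix_i^2\big)+O\Big(\frac1N+\frac1T\Big). \tag{10}$$
The first term is the linear prediction of [1]. The second arises because input changes the variance of a cell's spike count. The third arises from the curvature of its rate function.

Call a tree *diverging* if every vertex has in-degree at most one. These trees include all multi-branch motifs of [1] and the rooted trees of [6]. No formula based on them can replace Eq. (10).

**Corollary V.1.** *Take identical integrate-and-fire neurons whose mean current lies outside a discrete set. Let $p\in(0,\frac12)$ be rational, and let $g\ne0$ satisfy $|g|\,p\sup_\omega|\tilde K(\omega)|<1$. There are two sequences of networks with connection probability $p$ that have equal motif moments for every diverging tree, but different limits of $N^2\langle S_{y[3]}\rangle$ as $N,T\to\infty$ with $T\le N^\nu$.*

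*Proof.* Let $N/2$ and $pN$ be integers. In the first network, cell $j$ projects to $j+1,\dots,j+pN$ modulo $N$. In the second, these targets are reduced modulo $N/2$, so that they all lie in the first half of the cells.

Every out-degree is $pN$. Hence in both networks each diverging tree has moment $p^{|\mathcal T|}$, the spectral radius of $W$ is $|g|p$, and $\mathbf v=D\mathbf 1$ with $D=(1-Agp)^{-1}$. In the first network $x_i=c_2gpD^2$ for all $i$. In the second, $x_i$ is twice this value on the first half and zero elsewhere. By Eq. (10) the limits are
$$c_3D^3+3c_2'c_2\,gp\,D^4+3m\,r''c_2^2(gp)^2D^5, \tag{11}$$
with $m=1$ and $m=2$, respectively.

Here $c_2=r^3\operatorname{Var}(\mathrm{ISI})>0$ by Eq. (3). The rate is an analytic, strictly increasing function of the mean current on $\mathbb R$, and is bounded by $1/\tau$. It is therefore not affine, so $r''$ has only isolated zeros. ∎

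The terms of Eq. (11) carry the third, fourth and fifth powers of the network gain $D$. When this gain is large, the terms omitted by linear response can dominate.

## VI. Conclusion

For linearly stable networks with weak synapses, we have reduced population correlations of every order to a calculation on isolated cells. In dense networks of identical cells with spectral radius below one, small tree motifs determine these correlations up to a geometrically decreasing error. The link between local structure and global coherence found in [1] thus extends to spiking neurons, with a larger set of motifs from third order on.

Our assumptions exclude balanced networks with weights of order $1/\sqrt{\text{degree}}$, and conductance based synapses. They also bound the observation window. Some such bound is to be expected, since a finite network can eventually leave a state that is only locally stable. Finally, Eq. (9) is an identity of formal series, and we have not determined when its truncations converge faster than those of Eq. (7).

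## Appendix

Constants $C,c,\delta$ do not depend on $\varepsilon,N,T,W$, but may depend on the order of a moment or derivative. If $\varepsilon$ is bounded below, then $N$ and $T$ are bounded and the estimates in $\varepsilon$ are trivial. We therefore take $\varepsilon$ small when needed. An event is *overwhelming* if its complement has probability at most $C_p\varepsilon^p$ for every $p$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### A. Integrate-and-fire neurons satisfy (H1)

The state is the voltage or the remaining refractory time. Let $\ell=1+(V_{\rm re}-V)_+^2$, with $\ell=1$ during refractoriness. Resets do not change $\ell$, so Itô's formula gives $\mathbf E_x\ell(X(t))\le e^{-ct}\ell(x)+C$.

Start in a sublevel set of $\ell$. The drift is bounded below, so with probability bounded below the cell finishes a refractory period by time $1+\tau$. From $V_{\rm re}$, consider the diffusion killed on leaving a small interval around $V_{\rm re}$. Its density is bounded below near $V_{\rm re}$ at all times in $[1,t_0]$, where $t_0=\lceil2+\tau\rceil$.

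The laws of $X(t_0)$ started in the sublevel set thus dominate a common nonzero measure. These drift and minorization conditions imply (H1) by Harris' theorem [18], uniformly for bounded mean currents.

### B. Estimates for one cell

Divide $(0,T]$ into blocks $(n,n^+]$, where $n^+=\min(n+1,T)$, and let $\Omega=(0,T]\times\{1,2,3,4\}$. We encode a cell by a random signed measure $\sigma$ on $\Omega$. On block $n$ its components are
$$\sigma^1=(\zeta(n^+)-\zeta(n))\delta_{n^+},\quad \sigma^2=-(\zeta(t)-\zeta(n))\,dt,\quad \sigma^3=\tilde y,\quad \sigma^4=s^2\,dt .$$

A *field* is a bounded measurable function on $\Omega$, with the supremum norm. The norm of a measure is its largest total variation on a block. For $N$ cells we also take the maximum over cells.

Write $[u,\varphi]$ for the field $(u,u',\varphi,0)$, and $\mathbf E^0$ for expectation for isolated stationary cells. Integration by parts and the Cameron–Martin formula give
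$$\langle[u,\varphi],\sigma\rangle=\int u\,d\zeta+\int\varphi\,d\tilde y,\qquad \log\mathbf E^0e^{\langle[u,\varphi],\sigma\rangle}=\tfrac12\int u^2+\mathcal G(u,\varphi). \tag{12}$$
Define the tilted mean
$$\mathcal M(f)=\mathbf E^0[\sigma e^{\langle f,\sigma\rangle}]\big/\mathbf E^0[e^{\langle f,\sigma\rangle}].$$
For $N$ cells it acts cell by cell. Only the fourth component of $\mathcal M(0)$ can be nonzero.

**Lemma B.1.** *Uniformly in $T>0$:*

*(i) $\mathcal M$ is analytic and bounded on a complex ball $\|f\|<\delta$.*

*(ii) $D^p\mathcal M(0)$ is integration against the cumulant measure of $\sigma$ of order $p+1$. The total variation of this measure on the product of blocks $n_0,\dots,n_p$ is at most $Ce^{-c(\max n_j-\min n_j)}$. The same decay holds for joint cumulants of variables that have all moments and each depend on a bounded time interval.*

*Proof.* (i) Add the spikes of the preceding unit of time to the state. Let $P$ be the resulting one-step transition operator, acting on functions with norm $\sup|F|/\sqrt\ell$. By (H1) and Cauchy–Schwarz, $\|P^n-\pi\|\le Ce^{-cn}$.

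Let $\sigma_{(n)}$ be the restriction of $\sigma$ to block $n$, and put
$$P_nF(x)=\mathbf E^0\big[e^{\langle f,\sigma_{(n)}\rangle}F(X(n+1))\,\big|\,X(n)=x\big].$$
The total variation of $\sigma_{(n)}$ has Gaussian tails uniformly in $x$, and $P\ell\le C\ell$. Hence $\|P_n-P\|\le C\delta$.

Starting from $F=1$ after the last block, define $F_n=P_nF_{n+1}/\pi(P_nF_{n+1})$. As long as $\|F_{n+1}-1\|\le1$, we have $F_n-1=P(F_{n+1}-1)+O(\delta)$, where the error has $\pi$-mean zero. Summing the geometric series and inducting gives $\|F_n-1\|\le C\delta$ for all $n$, if $\delta$ is small.

In the same way, the measures defined by $\lambda_0=\pi$ and $\lambda_{n+1}=\lambda_nP_n/(\lambda_nP_n1)$ stay within $C\delta$ of $\pi$ in the dual norm. All normalizing factors are close to one, so $\mathbf E^0e^{\langle f,\sigma\rangle}\ne0$. On block $n$,
$$\mathcal M(f)=\frac{\int\lambda_n(dx)\,\mathbf E^0\big[\sigma_{(n)}e^{\langle f,\sigma_{(n)}\rangle}F_{n+1}(X(n+1))\mid X(n)=x\big]}{\lambda_nP_nF_{n+1}},$$
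which is bounded in total variation.

(ii) Split the blocks at their largest gap, of length $L\ge(\max n_j-\min n_j)/p$. By (H1) and maximal coupling, the later blocks can be replaced by a copy independent of the earlier ones, which agrees with the original except with probability $Ce^{-\gamma L}$. The joint cumulant then vanishes. By Cauchy–Schwarz, the replacement changes each moment measure by at most $Ce^{-\gamma L/2}$ in total variation. The same argument applies to scalar variables. ∎

We record three consequences.

*Existence of $G$.* By (ii) and stationarity, each joint cumulant of $\zeta(T)$ and $\tilde y((0,T])$ is a constant times $T$, plus $O(1)$. By (i), $\mathcal G/T$ is analytic and bounded on a fixed polydisc of constant $(u,\varphi)$. It therefore converges there to an analytic function.

*Eq. (3).* Let $L(s)=\mathbf E_ue^{-s\,\mathrm{ISI}}$, and let $t_m$ be the time of the $m$th spike. For $\varphi>0$,
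$$\mathbf E_ue^{\varphi y((0,T])}=1+(1-e^{-\varphi})\sum_{m\ge1}e^{\varphi m}\,\mathbf P_u(t_m\le T).$$
By the renewal property, the Laplace transform in $T$ is finite at $s>0$ exactly when $e^\varphi L(s)<1$. Its abscissa of convergence is the growth rate $G+r\varphi$, which gives Eq. (3).

*The kernel $K$.* Let $Z(s)=\int h(t-s)\,d\zeta(t)$. By stationarity, $\int_EK=\mathbf E^0[y(E+s)Z(s)]$ for every $s$ and bounded Borel set $E$. Averaging over $s\in[0,1]$ gives the bounded density
$$K(t)=\mathbf E^0\sum_{m:\,t_m-t\in[0,1]}Z(t_m-t).$$
Its exponential moment follows from (ii).

### C. The network as a Gibbs measure

The inputs $U_i$ are bounded. By Girsanov's theorem, the law of the network on $[0,T]$ has the following density with respect to isolated cells:
$$\exp\sum_i\Big(\int U_i\,d\zeta_i-\tfrac12\int U_i^2\Big)=\exp\tfrac12\langle J^0\sigma,\sigma\rangle .$$
Here $J^0$ is the symmetric operator that sends a measure $m$ to the field $[u,\varphi]$ with
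$$u_i=\sum_jW_{ij}Hm_j^3,\qquad \varphi_i(t)=\sum_jW_{ji}\Big(\big\langle[h(\cdot-t),0],m_j\big\rangle-\int_0^Th(t'-t)u_j(t')\,dt'\Big). \tag{13}$$
Its kernel between cells $i$ and $j$ vanishes for time differences above one. The kernel and its Lipschitz constant in time are at most $CQ_{ij}$, where $Q=|W|+|W|^T+|W|^T|W|$. By (H2), $Q_{ij}\le C\varepsilon$ and $\sum_jQ_{ij}\le C$.

Let $J$ be $J^0$ with its diagonal blocks $i=j$ removed, so that $\|J-J^0\|\le C\varepsilon$. The removed part of the exponent is $-\frac12\sum_iq_i\int s_i^2$, where $q_i=\sum_jW_{ji}^2\le C\varepsilon$. It equals $\langle f^0,\sigma\rangle$ for the field $f_i^0=(0,0,0,-q_i/2)$.

Define the *local field*
$$F=f^0+J\sigma .$$
The field $F_i$ does not depend on cell $i$. Given all other cells, cell $i$ has its isolated law tilted by $e^{\langle F_i,\sigma_i\rangle}$. Thus
$$\mathbf E[\sigma_i\mid\text{other cells}]=\mathcal M_i(F_i), \tag{14}$$
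a path space form of Callen's identity [15].

Put $\mathcal L=D\mathcal M(0)$ and $e(t)=\exp(-\gamma'\min(t,T-t))$, where $\gamma'>0$ is any sufficiently small constant.

**Lemma C.1.** *The operator $I-J^0\mathcal L$ has a uniformly bounded inverse on fields, both in the supremum norm and in the norm $\sup|f|/e$. For small $\varepsilon$, the operators $I-J\mathcal L$ and $I-\mathcal LJ$ have uniformly bounded inverses in the unweighted norms.*

*Proof.* The range of $J^0$ consists of fields $[u,\varphi]$, so it suffices to invert on these. By Eqs. (12) and (13),
$$J^0\mathcal M([u,\varphi])=\big[u^+,\;W^TH^\dagger(\nabla_u\mathcal G+u-u^+)\big],\qquad u^+=WH\nabla_\varphi\mathcal G. \tag{15}$$

We linearize at zero. Since $\mathcal G(u,0)=0$, the term $\nabla_u^2\mathcal G$ vanishes. The mixed derivative is the form $\operatorname{Cov}(\int\varphi\,dy,\int u\,d\zeta)$. This form is causal and translation invariant, so it commutes with filtering by $h$, and their composition is convolution with $K$. Hence the equation $(I-J^0\mathcal L)[u,\varphi]=[u_0,\varphi_0]$ reads
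$$\varphi=\varphi_0+W^TH^\dagger u_0+(KW)^\dagger\varphi,\qquad u=u_0+WHC^0\varphi+WKu,$$
where $K$ acts by convolution on $[0,T]$.

This system is triangular. It is solved by the operators $(I+R)^\dagger$ and $I+W(I+R)K$. By (H2), (H3) and Lemma B.1, all kernels that occur have bounded row sums with an exponential weight in time. This gives both bounds, because $e(t)/e(t')\le e^{\gamma'|t-t'|}$.

Replacing $J^0$ by $J$ is a perturbation of size $O(\varepsilon)$. Finally, $(I-\mathcal LJ)^{-1}=I+\mathcal L(I-J\mathcal L)^{-1}J$. ∎

Since $J^0\mathcal M(0)=0$, the implicit function theorem gives a unique analytic solution of
$$m^*(f)=\mathcal M\big(f+J^0m^*(f)\big),\qquad m^*(0)=\mathcal M(0), \tag{16}$$
with uniformly bounded derivatives at zero. For $f=[0,\theta]$, Eq. (15) shows that this is Eq. (4) for the field $f+J^0m^*$. The third component of $m^*$ is $\rho(\theta)$.

### D. The local fields remain small

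**Lemma D.1.** *The event $\|F\|\le\varepsilon^{1/4}$ is overwhelming, and every $L^p$ norm of $\|F\|$ is $O(\varepsilon^{1/4})$.*

*Proof.* Let $\xi=1+\|\sigma\|$. The inputs $U_i$ are bounded and there are polynomially many blocks, so $\|\xi\|_p\le C\log(1/\varepsilon)$. Since $\|F\|\le C\xi$, the second claim follows from the first.

*Step 1: an approximate fixed point.* Let $\chi(F)\in[0,1]$ be a Lipschitz function of $\|F\|$ that equals one below $\delta/4$ and zero above $\delta/2$. Fix a point $\alpha$ of $\{i\}\times\Omega$, and put
$$D=\chi(F)\,\big(F-f^0-J\mathcal M(F)\big)(\alpha).$$
By Lemma B.1(i), $D$ is a bounded Lipschitz function of $F$. Also $D=\chi\sum_jY_j$, where
$$Y_j=\big\langle J(\alpha;j,\cdot),\,\sigma_j-\mathcal M_j(F_j)\big\rangle .$$
By Eq. (14), $Y_j$ has mean zero given the cells other than $j$, and $\|Y_j\|_p\le CQ_{ij}\|\xi\|_p$.

Let $F^{(j)}$ be the field computed with $\sigma_j=0$. It depends only on the other cells, and $\|F-F^{(j)}\|\le C\varepsilon\xi$. For even $p$,
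$$\mathbf ED^p=\sum_j\mathbf E\Big[Y_j\big((\chi D^{p-1})(F)-(\chi D^{p-1})(F^{(j)})\big)\Big].$$
The difference on the right is at most $C\varepsilon\xi(|D|+\varepsilon\xi)^{p-2}$ in absolute value. Hölder's inequality gives
$$\|D\|_p^p\le C\varepsilon\|\xi\|_p^2\big(\|D\|_p+\varepsilon\|\xi\|_p\big)^{p-2},$$
and therefore $\|D\|_p\le C\sqrt\varepsilon\log(1/\varepsilon)$.

As a function of the time coordinate of $\alpha$, $D$ has Lipschitz constant at most $C\xi$. Apply Markov's inequality and a union bound over cells, components and a time grid of mesh $\varepsilon$. On an overwhelming event,
$$\|F\|\le\delta/4\quad\Longrightarrow\quad\|F-J\mathcal M(F)\|\le\varepsilon^{1/3}.$$

*Step 2: a gap.* We have $J\mathcal M(F)=J\mathcal LF+O(\|F\|^2)$. By Lemma C.1, the last inequality implies $\|F\|\le C\varepsilon^{1/3}+C\|F\|^2$. Hence there is a constant $\delta_1>0$ such that, on an overwhelming event,
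$$\|F\|\le\delta_1\quad\Longrightarrow\quad\|F\|\le\varepsilon^{1/4}. \tag{17}$$

*Step 3: the gap is not crossed.* Steps 1 and 2 apply with any horizon $T'\le T$ in place of $T$. So Eq. (17) holds overwhelmingly for all horizons on a grid of small constant mesh that ends at $T$. With horizon $T'$,
$$F_i=\big(U_i,\;U_i',\;Z_i+q_iH^\dagger s_i,\;-q_i/2\big),\qquad Z_i(t)=\sum_jW_{ji}\int_0^{T'}h(t'-t)\,dB_j(t').$$
The process $\sum_jW_{ji}B_j$ is $\sqrt{q_i}$ times a Brownian motion. Integrating by parts shows that, overwhelmingly, the last two components are at most $\delta_1$ for all cells and horizons.

The first two components do not depend on the horizon. They vanish at time zero, and their Lipschitz constants are deterministically bounded because of refractoriness. If they are at most $\varepsilon^{1/4}$ up to one grid point, they are therefore at most $\delta_1$ up to the next, and Eq. (17) applies there. Induction along the grid proves the lemma. ∎

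### E. Closing the hierarchy: proof of Theorem III.1(a)

For a real field $f$, let $\mathbf E_f$ denote expectation under the network law tilted by $e^{\langle f,\sigma\rangle}$, and put $m(f)=\mathbf E_f\sigma$. Then
$$D^nm(0)[d_1,\dots,d_n]=\operatorname{cum}\big(\sigma,\langle d_1,\sigma\rangle,\dots,\langle d_n,\sigma\rangle\big).$$
Tilting adds $f$ to the local field, so Eq. (14) gives the exact identity
$$m(f)=\mathbf E_f\,\mathcal M(F+f). \tag{18}$$
We will show that the derivatives of $m$ and $m^*$ at zero differ by $O(\varepsilon)$.

*Step 1: an initial bound.* An *external* direction is any field of norm at most one. An *internal* direction is a field $d_\alpha=\varepsilon^{-1}J(\alpha,\cdot)$. These also have bounded norm. For $a+l\ge1$, let $x_{a,l}$ be the supremum of $\|D^{a+l}m(0)[\cdots]\|$ over choices of $a$ external and $l$ internal directions.

For external $d$ we have $|\langle d,\sigma\rangle|\le CNT\xi$. For internal directions, $\langle d_\alpha,\sigma\rangle=\varepsilon^{-1}(F-f^0)(\alpha)$ has $L^p$ norms $O(\varepsilon^{-3/4})$ by Lemma D.1. With $b=2\nu+1$, Hölder's inequality gives
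$$x_{a,l}\le C\varepsilon^{-(ba+4l/5)}. \tag{19}$$

*Step 2: truncation.* Let $\mathcal M_P$ be the Taylor polynomial of $\mathcal M$ at zero of degree $P$. We claim that, for fixed $n$ and large enough $P$, replacing $\mathcal M$ by $\mathcal M_P$ in Eq. (18) changes its derivatives at zero of order at most $n$ by $O(\varepsilon)$.

Each change is a finite sum of terms $\mathbf E\big[Z\,D^j(\mathcal M-\mathcal M_P)(F)[\cdots]\big]$ with $j\le n$. Here $Z$ is a polynomial in the variables $\langle d,\sigma\rangle$ and their moments, and its $L^p$ norms are $O(\varepsilon^{-bn})$.

On the event of Lemma D.1, Cauchy's estimate bounds the second factor by $C\varepsilon^{(P-n)/4}$. Off that event, we use the fact that $D^j\mathcal M_i(F_i)[\cdots]$ is a conditional cumulant of cell $i$. Its $L^p$ norms, and those of the corresponding derivative of $\mathcal M_P$, are bounded by fixed powers of $1/\varepsilon$. Since the event is overwhelming, the claim follows.

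*Step 3: the hierarchy.* By Lemma B.1(ii), $\mathbf E_f\mathcal M_P(F+f)$ is a sum of integrals of the moments $\mathbf E_f\prod_j(F+f)(\alpha_j)$ against kernels that map bounded functions to measures of bounded norm. Expand these moments into cumulants. A first cumulant is $(f+f^0+Jm(f))(\alpha)$. A cumulant of order $q\ge2$ is
$$\operatorname{cum}_f\big(F(\alpha_1),\dots,F(\alpha_q)\big)=\varepsilon^{q-1}\big(JD^{q-1}m(f)[d_{\alpha_2},\dots,d_{\alpha_q}]\big)(\alpha_1). \tag{20}$$
Up to the error in Step 2, we obtain
$$m(f)=\mathcal M_P\big(f+f^0+Jm(f)\big)+\mathcal R(f), \tag{21}$$
where every term of $\mathcal R$ contains at least one factor of the form (20).

Differentiate Eq. (21) at zero in $a$ external and $l$ internal directions. Put $\bar F=\mathbf EF=f^0+Jm(0)$, which is $O(\varepsilon^{1/4})$. In the first term on the right, the derivative of $m$ of full order appears once, multiplied by $D\mathcal M_P(\bar F)J$. Move it to the left and invert using Lemma C.1. This gives
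$$x_{a,l}\le C+C\sum_{\rm I}\prod_j(1+x_{a_j,l_j})+C\sum_{\rm II}\varepsilon^\lambda\prod_j(1+x_{a_j,l_j}). \tag{22}$$
Both sums are finite, and their terms are constrained as follows.

- In sum I, $\sum a_j=a$, $\sum l_j=l$, and each $a_j+l_j<a+l$.
- In sum II, $\lambda\ge1$, $\sum a_j=a$, and $\sum l_j=l+\lambda$.

The last constraint holds because Eq. (20) introduces exactly one factor $\varepsilon$ for each new internal direction. No new external direction is ever introduced.

*Step 4: the bootstrap.* Suppose that, for some $s\ge0$ and all $a+l\ge1$,
$$x_{a,l}\le C_{a,l}\,\varepsilon^{-(ba+4l/5-s)_+}. \tag{23}$$
By Eq. (19) this holds for $s=0$.

The function $t\mapsto(t-s)_+$ is superadditive on $[0,\infty)$. Each term of sum II is therefore at most
$$C\varepsilon^{\lambda-(ba+4(l+\lambda)/5-s)_+}\le C\varepsilon^{-(ba+4l/5-s-1/5)_+}.$$
Sum I contains only lower orders. Induction on $a+l$, again using superadditivity, now proves Eq. (23) with $s+1/5$ in place of $s$. For any given $a,l$, finitely many repetitions yield
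$$x_{a,l}\le C_{a,l}.$$

*Step 5: comparison.* It follows that $\mathcal R(0)$ and all derivatives of $\mathcal R$ at zero are $O(\varepsilon)$. Applying $J$ to Eq. (21) at $f=0$ gives $(I-J\mathcal L)\bar F=O(\varepsilon+\|\bar F\|^2)$. Since $\bar F$ is already known to be small, $\bar F=O(\varepsilon)$, and so $m(0)=m^*(0)+O(\varepsilon)$.

Differentiating Eqs. (16) and (21) gives the same recursion for successive derivatives of $m^*$ and $m$, except for changes of $O(\varepsilon)$ in its coefficients and source terms. At each order we invert $I-\mathcal LJ^0$. By induction,
$$\|D^nm(0)-D^nm^*(0)\|\le C\varepsilon\quad\text{for every }n.$$
Choose the directions $[0,\theta^j]$ and integrate the third component against the test function. This proves part (a). ∎

### F. Long windows: proof of Theorem III.1(b)

For an isolated cell, consider the local variables $s(t)$ and $\int_0^Th(t'-t)\,d\zeta(t')$. Take a joint cumulant of either one with any number of copies of $\zeta(T)$ and $\tilde y((0,T])$. By Lemma B.1(ii), extending the window $(0,T]$ to the whole line changes this cumulant by $O(e(t))$. By stationarity, the result does not depend on $t$.

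Since $\int h=1$, the time integrals of the two local variables equal $\tilde y((0,T])$ and $\zeta(T)$, up to boundary terms. Integrating over $t$ therefore identifies the constants as cumulants per unit time. Thus, for constant $u,\varphi$ and for each Taylor coefficient at zero,
$$H\nabla_\varphi\mathcal G=\partial_\varphi G+O(e(t)),\qquad H^\dagger\nabla_u\mathcal G=\partial_uG+O(e(t)). \tag{24}$$
The coefficient of $u$ in the first relation gives $\partial_u\partial_\varphi G_i(0,0)=\int K_i=A_i$.

By (H3), $(I-AW)^{-1}=I+\int R\,dt$ has bounded absolute row and column sums. The linearization of Eq. (5) is triangular, as in Lemma C.1. So Eq. (5) has a unique analytic solution near zero, with uniformly bounded derivatives.

Regard this solution as a field that is constant in time. By Eqs. (15) and (24), it satisfies the equation $z=[0,\theta]+J^0\mathcal M(z)$ up to a residual whose derivatives at $\theta=0$ are $O(e(t))$. The solution of Eq. (4) satisfies this equation exactly.

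Subtract the two equations and differentiate. At each order, $I-J^0\mathcal L$ applied to the difference equals the residual plus multilinear terms that contain a difference of lower order. By Lemma B.1(ii), such terms preserve the bound $O(e(t))$, provided $\gamma'$ is small enough for the given $k$. The weighted estimate of Lemma C.1 then shows by induction that every difference is $O(e(t))$.

The sum of $e$ over blocks is bounded. Consequently
$$D^{k-1}\rho_i(0)[\theta^1,\dots,\theta^{k-1}]\big((0,T]\big)=T\,D^k\Lambda(0)[e_i,\theta^1,\dots,\theta^{k-1}]+O(1).$$
Summing part (a) over the $\lceil T\rceil$ blocks and dividing by $T$ proves part (b). ∎

### G. Dense networks and sums over trees

We use Carleman's inequality [19]. If a matrix $B$ has eigenvalues $\lambda_j\ne1$ and Hilbert–Schmidt norm $\|B\|_{\rm HS}$, then in the Euclidean operator norm
$$\|(I-B)^{-1}\|\,\Big|\prod_j(1-\lambda_j)e^{\lambda_j}\Big|\le e^{(1+\|B\|_{\rm HS}^2)/2}.$$
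Since $\sum|\lambda_j|^2\le\|B\|_{\rm HS}^2$, a bound on $\|B\|_{\rm HS}$ and a bound on $\Psi(B)$ below one give a resolvent bound independent of dimension.

*Proof of Lemma II.1.* Let $B(z)=\hat K(z)W$, where $\hat K$ is the Laplace transform. On a half plane $\operatorname{Re}z\ge-c$, both $B$ and $B'$ are bounded in Hilbert–Schmidt norm.

Carleman's inequality bounds the resolvent of $B(i\omega)$ on the circle of radius $(1+\eta)/2$. Cauchy's formula then gives a fixed $n$ with $\|B(i\omega)^n\|\le\frac14$ for all $\omega$. The maximum principle extends this to $\operatorname{Re}z\ge0$. The bound on $B'$ gives $\|B(z)^n\|\le\frac12$ for $\operatorname{Re}z\ge-2\gamma$, if $\gamma$ is small. Hence $(I-B)^{-1}$ is bounded on this half plane.

Now $\hat R=B+B(I-B)^{-1}B$. Row $i$ of $B$ has Euclidean norm at most $C|\hat K_i|/\sqrt N$, and each column has norm at most $C/\sqrt N$. Thus $|\hat R_{ij}|\le C|\hat K_i|/N$. The Paley–Wiener theorem gives $\|e^{2\gamma t}R_{ij}\|_{L^2}\le C/N$, and Cauchy–Schwarz gives $\int e^{\gamma t}|R_{ij}|\,dt\le C/N$. ∎

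We also need the classical expansion of a critical value in trees. Let $\mathcal A(x)$ be a formal power series. Let $\mathcal B(z)$ be a series in positive powers of $g$ whose coefficients are polynomials in $z$. Then $z=\nabla\mathcal A(x)$, $x=\nabla\mathcal B(z)$ has a unique formal solution, and at this solution
$$\mathcal A(x)+\mathcal B(z)-x\cdot z=\sum_{\text{bipartite trees}}\frac{\text{weight}}{|\operatorname{Aut}|}. \tag{25}$$
The weight places derivative tensors of $\mathcal A$ and $\mathcal B$ at zero on the two kinds of vertices, and contracts them along the edges.

To see this, iterate the two equations to expand $x$ and $z$ in rooted trees. The three terms on the left of Eq. (25) then count trees with a marked $\mathcal A$-vertex, a marked $\mathcal B$-vertex and a marked edge. Every tree has one more vertex than it has edges, so each is counted once.

*Proof of Theorem IV.1.* Apply Eq. (25) with
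$$\mathcal A(u,\phi)=\sum_iG(u_i,\theta+\phi_i),\qquad \mathcal B(z^u,z^\phi)=(z^u)^TWz^\phi .$$
The equations are Eq. (5), and the critical value is Eq. (6). Every $\mathcal B$-vertex has degree two and represents a directed edge. Summing over cell labels gives
$$\frac{\Lambda(\theta\mathbf 1)}N=\sum_{\mathcal T}\frac{g^{|\mathcal T|}\mu(\mathcal T)}{|\operatorname{Aut}\mathcal T|}\prod_vG_v(\theta). \tag{26}$$
Since $G(u,0)=0$ and $\partial_\varphi G(0,0)=0$, we have $G_v(0)=0$ at every terminal. Trees with more than $k$ terminals therefore do not contribute to the $k$th derivative.

To bound the tail, replace $W$ by $zW$ with $z$ complex and $|z|\le1/\eta'$. Then $\Psi(zAW)\le\eta/\eta'<1$. As in the preceding proof, $(I-zAW)^{-1}-I$ has entries $O(1/N)$.

Differentiating Eq. (5) now shows that $N^{-1}D^k\Lambda(0)[\mathbf 1,\dots,\mathbf 1]$ is analytic in $z$ and uniformly bounded on this disc. By Cauchy's estimate, the trees with $n$ edges contribute $O(\eta'^{\,n})$ in total. Lemma II.1 and Theorem III.1(b), with $\varepsilon=1/N$ and averaged over $i$, give Eq. (7). ∎

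*Proof of Proposition IV.2.* Substitute Eq. (8) into Eq. (26). The result is a sum over oriented trees with a partition of their edges into subtrees, each weighted by the inverse size of its automorphism group.

Such an object is equivalent to a bipartite incidence tree. One kind of vertex represents the original vertices, and the other carries the subtrees. Each incidence identifies an original vertex with a vertex of a subtree, and is labeled by its in- and out-degree $(a,b)$ within that subtree.

At an original vertex these labels add up to its total degrees. Its weight $G_v$ is therefore the corresponding derivative of the series $\mathcal A$ of Sec. IV.B. The sum over subtrees with prescribed incidences is the corresponding derivative of $\mathcal B$. Eq. (25) gives Eq. (9). ∎

## References

1. Y. Hu, J. Trousdale, K. Josić and E. Shea-Brown, Local paths to global coherence: Cutting networks down to size, Phys. Rev. E **89**, 032802 (2014); arXiv:1212.4239.
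2. V. Pernice, B. Staude, S. Cardanobile and S. Rotter, PLoS Comput. Biol. **7**, e1002059 (2011).
3. Y. Hu, J. Trousdale, K. Josić and E. Shea-Brown, J. Stat. Mech., P03012 (2013).
4. B. Lindner, B. Doiron and A. Longtin, Phys. Rev. E **72**, 061919 (2005).
5. J. Trousdale, Y. Hu, E. Shea-Brown and K. Josić, PLoS Comput. Biol. **8**, e1002408 (2012).
6. S. Jovanović, J. Hertz and S. Rotter, Phys. Rev. E **91**, 042802 (2015); S. Jovanović and S. Rotter, PLoS Comput. Biol. **12**, e1004963 (2016).
7. G. K. Ocker, K. Josić, E. Shea-Brown and M. A. Buice, PLoS Comput. Biol. **13**, e1005583 (2017).
8. M. Kordovan and S. Rotter, arXiv:2001.05057.
9. G. K. Ocker, Dynamics of stochastic integrate-and-fire networks, arXiv:2202.07751.
10. A. V. Rangan, Phys. Rev. Lett. **102**, 158101 (2009).
11. A. J. Wakhloo and S. Mizera, Connectivity from activity in spiking neural networks, arXiv:2611.21592.
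12. J. Inglis and D. Talay, SIAM J. Math. Anal. **47**, 3884 (2015); P.-E. Jabin and D. Zhou, arXiv:2309.04046.
13. M. Duerinckx, Commun. Math. Phys. **382**, 613 (2021); A. Bernou and M. Duerinckx, arXiv:2405.19306; N. Khoury and P.-E. Jabin, arXiv:2605.02058.
14. G. Ben Arous and M. Brunaud, Stochastics Stochastics Rep. **31**, 79 (1990).
15. H. B. Callen, Phys. Lett. **4**, 161 (1963).
16. S. Chatterjee, Stein's method for concentration inequalities, Probab. Theory Relat. Fields **138**, 305 (2007).
17. G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013).
18. M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Progr. Probab. **63**, 109 (2011).
19. N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Sec. XI.6 (Interscience, 1963).
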